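\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title[Number of frequencies in density deconvolution]{On the number of frequencies needed in adaptive density deconvolution on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A density $g$ with $\int x^2g^2(x)dx\le M_2$ is to be recovered from $n$ observations blurred by a noise of known law. The penalized algorithm of Comte, Rozenholc and Taupin reads the data through $N$ values of the empirical characteristic function, and its risk bound asks for $N>(M_2+1)n$. We find how far $N$ can be lowered. Our main result is a lower bound for all measurable functions of $N$ exact values, taken at real frequencies that are chosen independently of the data and bounded by a stretched exponential of $n$. Whatever $n$, the maximal integrated risk is at least a constant times $N^{-2s/(s+1)}$ on Sobolev classes, $(\ln N)^{2/r}N^{-2}$ on super smooth classes and $N^{-2}$ on band-limited classes. These orders are attained, up to the usual statistical error. Moreover, about $\sqrt{(M_2+1)n}$ explicit frequencies are enough for the oracle inequality of Comte et al., and the order $\sqrt n$ cannot be improved. The results require regularity and decay conditions on the Fourier transform of the noise, all of which hold for Laplace, Gaussian and Cauchy errors.
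\end{abstract}

\maketitle

\noindent{\bf Keywords.} {\small Adaptive estimation. Density deconvolution. Empirical characteristic function. Exponential sums. Minimax lower bound. Mutual information.}

\section{Introduction}

Let $Z_1,\dots,Z_n$ be observed in the convolution model
\begin{equation}\label{model}
Z_i=X_i+\sigma\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
The $X_i$ have an unknown density $g$ on the real line, while the level $\sigma$ and the density $f_\varepsilon$ of the errors are known. Write $u^*(t)=\int e^{itx}u(x)dx$. Fourier methods start from the empirical characteristic function
$$\psi_Z(t)=\frac1n\sum_{j=1}^ne^{itZ_j},$$
because $\psi_Z(t)/f_\varepsilon^*(\sigma t)$ is an unbiased estimator of $g^*(t)$. Their rates are governed by the decay of $g^*$ and of $f_\varepsilon^*$; see Fan~(1991), Pensky and Vidakovic~(1999), Butucea~(2004), Butucea and Tsybakov~(2004) and Lacour~(2006). In these works the whole function $\psi_Z$ is available, whereas an algorithm evaluates it at finitely many points.

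Comte et al.~(2006b) make this number explicit. They compute the penalized projection estimator of Comte et al.~(2006a) by an inverse fast Fourier transform, applied for each model to $N=2^M$ values of $\psi_Z$. They assume that $\int x^2g^2(x)dx\le M_2$, and their oracle inequality requires a truncation level $K_n=N-1\ge(M_2+1)n$. Yet their main table is obtained with $N=256$ for $n$ up to $2500$, and they report no gain from going to $N=2048$.

Our purpose is to determine how many values are needed. We allow any real frequencies, fixed or drawn independently of the data, up to the size $n\exp(n^\tau)$ for some $\tau>0$. The values are known exactly, and the estimator is any measurable function of them. Under the conditions on the noise listed in Section~\ref{secass}, the conclusions are as follows. Keeping $N$ values creates an error $\rho_N$ that no sample size can remove. Its order does not depend on the noise, and is $N^{-2s/(s+1)}$ on a Sobolev class of order $s$. The upper and lower bounds on this error agree up to a constant factor. As for adaptation, the condition $N>(M_2+1)n$ can be replaced by $N\ge\sqrt{(M_2+1)n}$ if the frequencies are suitably placed, and no procedure can do with $o(\sqrt n)$ of them.

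The order of $\rho_N$ is easy to guess. The tail condition allows a squared error $T^{-2}$ to be located at distance $T$ from the origin, where it may oscillate at frequencies up to $T^{1/s}$. This makes about $T^{1+1/s}$ free parameters. For linear estimators, such a count leads to a lower bound through the theory of widths (Pinkus~(1985)). For general estimators it proves nothing, because an exact empirical mean may contain far more than an approximation of its expectation. For instance, if a function equals $(n+1)^j$ on the $j$th cell of a partition, then its sum over the sample gives the whole histogram. Trigonometric functions are not exempt from this effect: by Newton's identities, $\psi_Z(t),\dots,\psi_Z(nt)$ determine the sample modulo $2\pi/t$. The main work is to control this extra information when $N$ is smaller than $n$ by a power of $n$, uniformly over frequencies that may be huge or arbitrarily close to each other.

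Finite sets of values of $\psi_Z$ have a long history. Feuerverger and McDunnough~(1981) show that, in parametric models, a large enough grid gives an efficiency close to one. In compressive learning such a set is called a sketch. Gribonval et al.~(2021) give sufficient sketch sizes, together with a necessary condition that concerns decoders which are stable under perturbations. Diederichs et al.~(2021) study how many Fourier coefficients determine a discrete measure exactly, and Turner et al.~(2021) study density estimation from a selected subsample. We know of no published lower bound that covers arbitrary functions of exact values at arbitrary real frequencies. Our proof builds on the martingale coupling of Eldan et al.~(2020) and on a translation argument of Borwein and Erd\'elyi~(2006). What is new is the way in which they are iterated over scales.

Section~2 contains the assumptions, the estimators and the risk bounds. Section~3 states the information inequality behind the lower bound, and Section~4 concludes. All proofs are in the appendices.

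\section{General framework and main results}

\subsection{Notations and assumptions}\label{secass}

We write $\|\cdot\|$ for the norm of $\mathbb L_2(\R)$, and we define $g_\ell$ by $g_\ell^*=g^*\ind_{[-\ell,\ell]}$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, on $N$ or on the frequencies. Each result uses some of the following assumptions.

\begin{itemize}
\item[$(\mathbf A_1)$] $(X_i)$ and $(\varepsilon_i)$ are two independent i.i.d.\ sequences.
\item[$(\mathbf A_2)$] $|f_\varepsilon^*(x)|\ge\kappa_0(1+x^2)^{-\gamma/2}\exp(-\mu|x|^\delta)$, where $\kappa_0>0$, $\gamma\ge0$, and either $\mu=\delta=0$ or $\mu,\delta>0$.
\item[$(\mathbf A_3)$] $\sigma>0$, and $|f_\varepsilon^*(x)|\le\kappa_1(1+x^2)^{-\gamma'/2}$ for some $\kappa_1$ and some $\gamma'>1/2$.
\item[$(\mathbf A_4)$] $g\in\mathbb L_2(\R)$ and $\int x^2g^2(x)dx\le M_2$.
\item[$(\mathbf A_5)$] $f_\varepsilon^*$ is infinitely differentiable on $\R\setminus\{0\}$, and each of its derivatives is bounded on $\{|x|\ge1\}$.
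\end{itemize}

Assumptions $(\mathbf A_1)$, $(\mathbf A_2)$ and $(\mathbf A_4)$ are made by Comte et al.~(2006b). Assumption $(\mathbf A_3)$ strengthens their condition $f_\varepsilon\in\mathbb L_2(\R)$, and serves only for adaptation. Assumption $(\mathbf A_5)$ serves only for lower bounds. It holds for all laws with moments of every order, and for symmetric stable laws. Thus Laplace, Gaussian and Cauchy errors satisfy all the conditions. When $\sigma=0$ we take $\gamma=\mu=\delta=0$ and $\kappa_0=1$, and $(\mathbf A_2)$ and $(\mathbf A_5)$ are not needed.

The smoothness of $g$ is described by one of two conditions.
\begin{itemize}
\item[$(\mathbf R_1)$] $\int|g^*(t)|^2\Omega(t)dt\le C_1$, where $\Omega(t)=(1+t^2)^s\exp(2b|t|^r)$. Here either $r=b=0$ and $s>0$ (Sobolev case), or $r,b>0$ and $s\ge0$ (super smooth case).
\item[$(\mathbf R_2)$] $g^*$ vanishes outside $[-d,d]$ (band-limited case).
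\end{itemize}
We fix one of them, and let $\mathcal G$ be the class of densities satisfying it together with $(\mathbf A_4)$. We always suppose that $\mathcal G$ is not degenerate: it contains a density $\bar g$ for which the inequalities involving $M_2$ and $C_1$ are strict.

\subsection{The estimators}

\subsubsection{Estimators based on $N$ frequencies}
Let $a=s/(s+1)$ in the Sobolev case and $a=1/2$ otherwise, and put
$$\tau=a/25,\qquad\Lambda_n=n\exp(n^\tau).$$
An \emph{$N$-frequency estimator} is a measurable function of $(t_k,\psi_Z(t_k))_{1\le k\le N}$ with values in $\mathbb L_2(\R)$. The frequencies $t_k\in[-\Lambda_n,\Lambda_n]$ are deterministic, or random and independent of the sample. The quantity of interest is
$$\mathcal R(n,N)=\inf_{\hat g}\ \sup_{g\in\mathcal G}\ \E\|\hat g-g\|^2,$$
where the infimum is over all $N$-frequency estimators, including the choice of the frequencies.

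\subsubsection{The non penalized estimators}
For the upper bounds, a piecewise constant interpolation is enough. Given nodes $0=t_0<t_1<\cdots$, let $\hat g_m$ be the real function such that
\begin{equation}\label{est}
\hat g_m^*(t)=\sum_{k=0}^{m-1}\frac{\psi_Z(t_k)}{f_\varepsilon^*(\sigma t_k)}\,\ind_{[t_k,t_{k+1})}(t),\qquad t\ge0 .
\end{equation}
Its variance is controlled by
$$\Gamma(\ell)=1+\int_0^\ell w(t)dt,\qquad w(t)=\kappa_0^{-2}(1+\sigma^2t^2)^\gamma\exp\{2\mu(\sigma t)^\delta\}.$$
The function $w$ is nondecreasing and at least $1$, and $\Gamma(\ell)\asymp(1+\ell)^{1-\delta}w(\ell)$.

\subsubsection{The adaptive estimator}
Assume $(\mathbf A_2)$ and $(\mathbf A_3)$, so that $\gamma>1/2$ if $\delta=0$. Let $\gamma_0=\min(1,\gamma-1/2)$ if $\delta=0$, and $\gamma_0=1$ if $\delta>0$. We take the nodes
\begin{equation}\label{nodes}
t_k=(1-k/N)^{-1/\gamma_0}-1,\qquad 0\le k<N.
\end{equation}
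For Laplace, Gaussian and Cauchy errors these are simply $t_k=k/(N-k)$. Let $m_n$ be the first index with $\Gamma(t_{m_n})\ge n$. We set
\begin{equation}\label{adapt}
\tilde g=\hat g_{\hat m},\qquad\hat m\in\arg\min_{0\le m\le m_n}\big[-\|\hat g_m\|^2+\pen(t_m)\big],
\end{equation}
where
$$\pen(\ell)=\kappa\,(1+\ell)^\omega\,\frac{\Gamma(\ell)}n,\qquad\omega=\min\{(3\delta-1)_+/2,\ \delta\}.$$
For $\ell\ge1$, this has the order of the smallest penalty allowed in Theorem~2.1 of Comte et al.~(2006b).

\subsection{The lower bound}

Define
$$\rho_N=\begin{cases}
N^{-2s/(s+1)}&\text{in the Sobolev case,}\\
(\ln 2N)^{2/r}\,N^{-2}&\text{in the super smooth case,}\\
N^{-2}&\text{in the band-limited case.}
\end{cases}$$

\begin{thm}\label{lower}
Assume $(\mathbf A_1)$ and $(\mathbf A_5)$. There is a constant $c>0$, depending only on $\mathcal G$ and on the law of $\sigma\varepsilon_1$, such that
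$$\mathcal R(n,N)\ge c\,\rho_N\qquad\text{for all }n\ge1\text{ and }N\ge1 .$$
\end{thm}

\begin{rem}
For a Sobolev density supported in a known bounded interval, $N$ Fourier coefficients leave a squared bias $O(N^{-2s})$. The slower order $\rho_N$ is therefore caused by the tails. Under $(\mathbf A_4)$, even band-limited densities cannot be estimated with an error of smaller order than $N^{-2}$.
\end{rem}

\subsection{Rate of convergence of the non adaptive estimator}

Let $\mathrm b(\ell)=C_1/(2\pi\Omega(\ell))$ under $(\mathbf R_1)$ and $\mathrm b(\ell)=(d-\ell)_+/\pi$ under $(\mathbf R_2)$. Then $\|g-g_\ell\|^2\le\mathrm b(\ell)$ on $\mathcal G$, and the rate obtained by Comte et al.~(2006b) for known smoothness is of order
$$\phi_n=\inf_{0<\ell\le n}\{\mathrm b(\ell)+\Gamma(\ell)/n\}.$$

\begin{thm}\label{upper}
Under $(\mathbf A_1)$ and $(\mathbf A_2)$, $\mathcal R(n,N)\le\phi_n+C\rho_N$ for all $n\ge1$ and $N\ge1$.
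\end{thm}

Let $N_n^*$ be given by Table~\ref{rates}; it is obtained by solving $\rho_N\asymp\phi_n$. The two theorems immediately give the following.

\begin{cor}\label{threshold}
Assume $(\mathbf A_1)$, $(\mathbf A_2)$ and $(\mathbf A_5)$. Then $\mathcal R(n,N)\asymp\rho_N$ whenever $\phi_n\le\rho_N$. For any sequence $(N_n)$, we have $\mathcal R(n,N_n)=O(\phi_n)$ if and only if $\liminf N_n/N_n^*>0$. If $\phi_n$ is the minimax rate on $\mathcal G$, then $\mathcal R(n,N)\asymp\phi_n+\rho_N$.
\end{cor}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||l|l|}\hline
&$\delta=0$ (ordinary smooth errors)&$\delta>0$ (super smooth errors)\\\hline\hline
Sobolev&$\phi_n\asymp n^{-2s/(2s+2\gamma+1)}$&$\phi_n\asymp(\ln n)^{-2s/\delta}$\\
&$N_n^*=n^{(s+1)/(2s+2\gamma+1)}$&$N_n^*=(\ln n)^{(s+1)/\delta}$\\\hline
super smooth&$\phi_n\asymp(\ln n)^{(2\gamma+1)/r}/n$&$\phi_n$: see Lacour~(2006)\\
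&$N_n^*=\sqrt n\,(\ln n)^{(1-2\gamma)/(2r)}$&$N_n^*=\phi_n^{-1/2}\,|\ln\phi_n|^{1/r}$\\\hline
band-limited&$\phi_n\asymp1/n$,\quad$N_n^*=\sqrt n$&$\phi_n\asymp1/n$,\quad$N_n^*=\sqrt n$\\\hline
\end{tabular}
\medskip
\caption{Rates $\phi_n$, and order $N_n^*$ of the number of frequencies that is necessary and sufficient to reach them.}\label{rates}
\end{table}

\subsection{Rate of convergence of the adaptive estimator}

The frequencies used for Theorem~\ref{upper} depend on $\mathcal G$. The next result shows that one set of about $\sqrt n$ frequencies serves all smoothness classes at once.

\begin{thm}\label{oracle}
Assume $(\mathbf A_1)$, $(\mathbf A_2)$ and $(\mathbf A_3)$, and let $M_2>0$.

\noindent{\bf 1)} Let $N\ge\sqrt{(M_2+1)n}$. If $\kappa$ and $n$ exceed constants depending only on the noise, then for every density $g$ satisfying $(\mathbf A_4)$, the estimator \eqref{adapt} satisfies
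\begin{equation}\label{oracleineq}
\E\|\tilde g-g\|^2\le C\inf_{\ell\ge0:\ \Gamma(\ell)\le n}\big[\|g-g_\ell\|^2+\pen(\ell)\big].
\end{equation}
The constant $C$ depends only on the noise, and $\tilde g$ uses fewer than $N$ frequencies, all in $[0,n]$.

\noindent{\bf 2)} Assume also $(\mathbf A_5)$. Consider a sequence of $N_n$-frequency estimators, with $\tau=1/50$. Suppose that, for some fixed $C$ and $\kappa$, it satisfies \eqref{oracleineq} for all large $n$ and all $g$ obeying $(\mathbf A_4)$. Then $\liminf N_n/\sqrt n>0$.
\end{thm}

\begin{rem}
The nodes \eqref{nodes} also form the grid of candidate cut-offs. For a grid of step $\Delta$, the bound of Comte et al.~(2006b) contains a remainder $c/(n\Delta)$. No such term appears in \eqref{oracleineq}, although the step near the origin is of order $1/N$. This follows from the models being nested.
\end{rem}

\begin{rem}
The gain from $n$ to $\sqrt n$ is due to the noise. When $\sigma=0$, Corollary~\ref{threshold} gives $N_n^*=n^{(s+1)/(2s+1)}$ in the Sobolev case. A procedure that reaches the rate $\phi_n$ for every $s>0$, with frequencies of polynomial size, then needs $n^{1-o(1)}$ of them.
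\end{rem}

\section{The information carried by exact values}\label{secinfo}

We write $I(\cdot\,;\cdot)$ for mutual information, $d_{TV}$ for the total variation distance between the laws of two random vectors, and $\preceq$ for the usual order on symmetric matrices.

Let $\Lambda\ge1$, and let $P$ be a real polynomial of degree $D\ge1$ whose roots lie in the segment $[-i\Lambda,i\Lambda]$. The real solutions of $P(d/dz)u=0$ form a translation invariant space $V$ of dimension $D$. Let $\Phi:\R\to\R^D$ be such that the coordinates of $\Phi'$ form a basis of $V$. The main example is
\begin{equation}\label{Phi}
\Phi(z)=(\cos t_kz,\ \sin t_kz)_{1\le k\le N},\qquad0<t_1<\dots<t_N\le\Lambda,
\end{equation}
for which $D=2N$ and $\sum_j\Phi(Z_j)$ is equivalent to $(\psi_Z(t_k))_{k\le N}$.

\begin{prop}\label{info}
Let $n\ge2$ and $R\ge1$. Put $J=1+\lceil\log_2(Rn^8\Lambda^2)\rceil$ and $n_1=256DJ^4$, and suppose that $n_1\le n$. There exist probability densities $\nu_1,\dots,\nu_J$, all bounded by $R^{-1}\ind_{[-5R,5R]}$, and a centered Gaussian vector $G$, with the following property.

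Let $\nu_0$ be any law on $[-R,R]$, and let $1\le n_0\le n$. Let $A$ be the sum of the values of $\Phi$ at independent points, $n_0$ of them with law $\nu_0$ and $n_1$ with each of the laws $\nu_1,\dots,\nu_J$. Let $B$ be a random vector with $\Cov(B)\preceq8n_0\Cov_{\nu_0}(\Phi)$. If $A$, $B$ and $G$ are independent, then
$$d_{TV}(A,A+G)\le4/n\qquad\text{and}\qquad I(B;A+B+G)\le18D .$$
\end{prop}

In the application, $B$ collects the observations whose law depends on the unknown parameter, and $A$ collects some of the others. The proposition says that $A$ hides $B$ about as well as a Gaussian noise of comparable covariance would. The frequencies need not be separated, and the constant $18$ depends neither on $n$ nor on $\Lambda$.

The idea of the proof is the following. A central limit theorem in transport distance compares the entropy of a sum with that of a Gaussian vector, but only after a small Gaussian smoothing. We obtain this smoothing from a second group of observations, whose positions are disclosed up to a small displacement. That group needs a smaller smoothing in turn, which a third group supplies, and so on. After $J$ halvings of the displacement, the remaining Gaussian vector $G$ is too small to be detected in total variation.

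\begin{rem}
The proof of Theorem~\ref{lower} uses only Proposition~\ref{info} with $D\le2N$. Taking $P(x)=x^{2N}$, we see that the same lower bound holds for all functions of the first $2N$ empirical moments.
\end{rem}

\section{Concluding remarks}

In the work of Comte et al.~(2006b), the condition $\int x^2g^2\le M_2$ is a tool for truncating an expansion. We have seen that it also fixes, together with the smoothness of $g$ and the noise, the number of frequencies that a procedure must evaluate. For the oracle inequality this number is of order $\sqrt n$. This agrees with their numerical finding that $256$ frequencies are enough for $n\le2500$, although our estimator differs from theirs and our constants are not calibrated for practical use.

The lower bound does not cover frequencies larger than $\Lambda_n$, nor frequencies chosen one after the other in the light of the previous values. We do not know whether either freedom can help.

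\appendix

\section{Proof of Proposition~\ref{info}}

We write $\Ent$ for differential entropy and $|\cdot|$ for the Euclidean norm. For $x\in\R^D$ we put $\Phi_x=\langle x,\Phi\rangle$. The derivative $\Phi_x'$ belongs to $V$, and hence so does $\Phi_x(\cdot+t)-\Phi_x$ for every $t$. Note that $D\le n$, $2^J\ge n^8$ and $J\ge4+\ln n$.

\subsection{Two lemmas}

Part (i) of the first lemma is the inequality of Borwein and Erd\'elyi~(2006); see also Erd\'elyi et al.~(2020). Part (ii) is a random version of their argument, and part (iii) rests on the classical factorization of P\'olya~(1922).

\begin{lem}\label{expsums}
\begin{itemize}
\item[(i)] For $u\in V$, $z\in\R$ and $l>0$, we have $u(z)^2\le(D/l)\int_{z-l}^{z+l}u^2$.
\item[(ii)] Let $Y_1,\dots,Y_{n_1}$ be i.i.d.\ and uniform on $[-5R,5R]$. With probability at least $1-1/n$, every $u\in V$ satisfies $\sup_{[-4R,4R]}u^2\le D^2\sum_ju(Y_j)^2$.
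\item[(iii)] Let $V_2$ be spanned by the constants, $V$, and the products of two elements of $V$. A nonzero element of $V_2$ has at most $2D^2$ zeros in any interval of length $1/\Lambda$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $(u_k)$ be a basis of $V$ that is orthonormal on $[0,l]$. Since $\int_0^l\sum_ku_k^2=D$, there is $y\in[0,l]$ with $\sum_ku_k(y)^2\le D/l$. By the Cauchy--Schwarz inequality, $u(y)^2\le(D/l)\int_0^lu^2$ for all $u\in V$. Apply this to $u(\cdot+z-y)$.

(ii) Let $U_0,\dots,U_{4D}$ be i.i.d.\ and uniform on $[0,R]$. Consider the orthogonal projector of $\R^{4D+1}$ onto $\{(u(U_j))_j:u\in V\}$. Its diagonal entries are exchangeable and their sum is at most $D$. So the entry of index $0$ is at most $1/2$ with probability at least $1/2$. On this event $u(U_0)^2\le\frac12\sum_{j\ge0}u(U_j)^2$ for all $u\in V$. By Fubini's theorem, there is a fixed $y\in[0,R]$ such that
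$$\PP\Big(u(y)^2\le\sum_{j=1}^{4D}u(U_j)^2\ \text{ for all }u\in V\Big)\ge\frac12 .$$
Fix $z\in[-4R,4R]$. By Chebyshev's inequality, a block of $100D$ of the points $Y_j$ has at least $4D$ points in $z-y+[0,R]$, with probability at least $3/4$. Given their number, these points are i.i.d.\ and uniform in that interval. By translation invariance, each block therefore gives $u(z)^2\le\sum_ju(Y_j)^2$ for all $u\in V$, with probability at least $3/8$. There are at least $2J$ disjoint blocks, so this inequality fails with probability at most $(5/8)^{2J}\le n^{-8}$.

Now choose $z_1,\dots,z_D\in[-4R,4R]$ that maximize $|\det(\Phi'(z_1),\dots,\Phi'(z_D))|$. Cramer's rule gives $|u|\le\sum_k|u(z_k)|$ on $[-4R,4R]$ for all $u\in V$. A union bound over the $z_k$ finishes the proof.

(iii) The space $V_2$ has dimension at most $2D^2+1$. It is stable under $\partial=d/dz$, whose eigenvalues on $V_2$ lie in $[-2i\Lambda,2i\Lambda]$. Hence it is annihilated by a product, of total order $\dim V_2$, of operators $\partial$ and $\partial^2+t^2$ with $0<t\le2\Lambda$. On an interval of length $1/\Lambda$ with center $z_0$, the function $q(z)=\cos t(z-z_0)$ is positive, and
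$$(\partial^2+t^2)u=q^{-1}\big(q^2(u/q)'\big)' .$$
So every $u\in V_2$ is sent to $0$ by $\dim V_2$ differentiations, separated by multiplications by positive functions. By Rolle's theorem, each differentiation removes at most one zero. If $u\ne0$, the last nonzero function in this chain has no zero. Thus $u$ has at most $\dim V_2-1$ zeros.
\end{proof}

The second lemma is one step of the iteration. The coupling in its proof is that of Eldan et al.~(2020), adapted to summands with different laws. The leave-one-out argument is as in Cohen et al.~(2015).

\begin{lem}\label{step}
Let $(Y,Y')$ be a pair of real random variables with the same marginal law, and let $v=(\Phi(Y)-\Phi(Y'))/2$. Let $A$, $B$, $G$ be independent, where $A$ is the sum of $k$ independent copies of $\Phi(Y)$, and $G\sim\mathcal N(0,\Sigma)$ with $\Sigma$ invertible. Suppose that $v^\top\Sigma^{-1}v\le\alpha\le1$ almost surely, and that $\Cov(B)\preceq\varkappa k\,\E(vv^\top)$. Then
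$$I(B;A+B+G)\le\varkappa D+\tfrac12\alpha D(4+\ln k).$$
\end{lem}

\begin{proof}
After a linear change of coordinates we may take $\Sigma=\Id$. Let $(Y_j,Y_j',v_j)$, $0\le j\le k$, be independent copies of $(Y,Y',v)$, and let $\eta_j$ be independent symmetric signs. Then $A$ has the law of
$$\sum_{j=1}^k\frac{\Phi(Y_j)+\Phi(Y_j')}2+U,\qquad U=\sum_{j=1}^k\eta_jv_j .$$
Disclosing the pairs can only increase the information on $B$. Put $H=\sum_{j=1}^kv_jv_j^\top$. Given the pairs, the information equals $\Ent(B+U+G)-\Ent(U+G)$. Since Gaussian laws maximize entropy for a given covariance, this is at most
\begin{equation}\label{twoterms}
\tfrac12\tr\big[(H+\Id)^{-1}\Cov(B)\big]+\mathrm{KL}\big(U+G\,\big\|\,\mathcal N(0,H+\Id)\big),
\end{equation}
where $\mathrm{KL}$ is the Kullback--Leibler divergence.

\smallskip\noindent{\bf a) The trace term.}
Let $x=v_0^\top(H+\Id)^{-1}v_0$, so that $x\le1$. We have $x/(1+x)=v_0^\top(H+v_0v_0^\top+\Id)^{-1}v_0$. By exchangeability of $v_0,\dots,v_k$, this has expectation at most $D/(k+1)$. Hence $\E x\le2D/k$, and the first term of \eqref{twoterms} has expectation at most $\varkappa k\,\E x/2\le\varkappa D$.

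\smallskip\noindent{\bf b) The divergence term.}
Fix $v_1,\dots,v_k$ and work in their linear span, where $H$ is invertible. Let $W^j$ be independent real Brownian motions, and let $T_j$ be their exit times from $(-1,1)$. The function $q_t=\PP(T_1>t)$ has integral $1$, and $q_t\le(4/\pi)e^{-\pi^2t/8}\le2e^{-t}$. We realize $U$ as $\sum_jW^j_{T_j}v_j$. By the martingale representation theorem there is a Brownian motion $W$, on an enlarged space, such that
$$U=\int_0^\infty H_t^{1/2}dW_t,\qquad H_t=\sum_{j=1}^k\ind_{\{T_j>t\}}v_jv_j^\top .$$
The vector $U'=\int_0^\infty(q_tH)^{1/2}dW_t$ has law $\mathcal N(0,H)$, and
$$\E|U-U'|^2=\int_0^\infty\E\tr\big[(H_t^{1/2}-(q_tH)^{1/2})^2\big]dt .$$
For $M\succeq0$ and $M'\succ0$, we have $\tr[(M^{1/2}-M'^{1/2})^2]\le\tr[(M-M')^2M'^{-1}]$. To see this, expand both sides in eigenbases of $M$ and $M'$, and use $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$. Moreover,
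$$\E(H_t-q_tH)^2=q_t(1-q_t)\sum_j|v_j|^2v_jv_j^\top\preceq\alpha q_tH .$$
So the integrand is at most $\alpha D$. It is also at most $2q_t\tr H\le4\alpha ke^{-t}$. Splitting the integral at $\ln k$ gives $\E|U-U'|^2\le\alpha D(4+\ln k)$. Finally, by convexity of the divergence, $\mathrm{KL}(U+G\,\|\,U'+G)\le\E|U-U'|^2/2$.
\end{proof}

\subsection{The iteration}

\mbox{}\smallskip

\noindent{\bf 1) Construction.}
Let $h_i=2^{1-i}R$, $R_0=R$ and $R_i=R_{i-1}+R/J+h_i$. Then $R_i\le4R$ for $i\le J$. Define the strips
$$\mathcal D_i=\{(y,y')\in[-R_i,R_i]^2:\ |y-y'|\le h_i\},\qquad0\le i\le J .$$
In particular $\mathcal D_0=[-R,R]^2$. For $1\le i\le J$, let $(Y,Y')$ be uniform on $\mathcal D_i$, and put $Q_i=\E(vv^\top)$ with $v$ as in Lemma~\ref{step}. This matrix is invertible, since $\Phi_x$ is analytic and not constant for $x\ne0$.

For $i\ge1$, the sections of $\mathcal D_i$ have lengths between $h_i$ and $2h_i$. So the area of $\mathcal D_i$ is at most $16Rh_i$, and the common density of $Y$ and $Y'$ is at most $1/R$. For $1\le i<J$ we let $\nu_i$ be this density, and we let $\nu_J$ be uniform on $[-5R,5R]$. Write $A=A_0+\dots+A_J$, where $A_i$ comes from the points with law $\nu_i$. With $\lambda=256DJ^3$, let $G_i\sim\mathcal N(0,\lambda Q_i)$, $1\le i\le J$, be independent of each other and of everything else. We take $G=G_J$.

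\smallskip\noindent{\bf 2) Comparison of consecutive scales.}
We claim that, for $0\le i<J$, $(y,y')\in\mathcal D_i$ and $x\in\R^D$,
\begin{equation}\label{scales}
\tfrac14\big(\Phi_x(y)-\Phi_x(y')\big)^2\le256DJ\;x^\top Q_{i+1}x .
\end{equation}
Put $h=h_{i+1}$ and $l=R/J$. For $0\le t\le h$ and any $z$,
$$\big(\Phi_x(z+t)-\Phi_x(z)\big)^2\le\frac2h\int_0^h\Big[\big(\Phi_x(z+t)-\Phi_x(z+t')\big)^2+\big(\Phi_x(z+t')-\Phi_x(z)\big)^2\Big]dt' .$$
If $|z|\le R_i+l$, both pairs of points on the right belong to $\mathcal D_{i+1}$. Apply Lemma~\ref{expsums}(i) to $\Phi_x(\cdot+t)-\Phi_x$. For $|y|\le R_i$ we obtain
\begin{align*}
\big(\Phi_x(y+t)-\Phi_x(y)\big)^2&\le\frac{4D}{lh}\iint_{\mathcal D_{i+1}}\big(\Phi_x(z)-\Phi_x(z')\big)^2dz\,dz'\\
&\le\frac{4D}{lh}\cdot16Rh\cdot4\,x^\top Q_{i+1}x=256DJ\;x^\top Q_{i+1}x .
\end{align*}
Since $h_i=2h$, cutting the segment from $y$ to $y'$ at its midpoint gives \eqref{scales}.

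\smallskip\noindent{\bf 3) Bound on the information.}
Put $G_0=B$. For $0\le i<J$, we apply Lemma~\ref{step} to the triple $(A_i,G_i,G_{i+1})$. The pair $(Y,Y')$ is uniform on $\mathcal D_i$ if $i\ge1$, and has law $\nu_0\otimes\nu_0$ if $i=0$. By \eqref{scales} we may take $\alpha=256DJ/\lambda=J^{-2}$. For $i\ge1$ we may take $\varkappa=\lambda/n_1=1/J$. For $i=0$ we have $\E(vv^\top)=\Cov_{\nu_0}(\Phi)/2$, and we may take $\varkappa=16$. As $4+\ln n\le J$, it follows that
\begin{equation}\label{sum}
\sum_{i=0}^{J-1}I(G_i;A_i+G_i+G_{i+1})\le16D+D+\frac D2\le18D .
\end{equation}

These terms are linked by a triangle inequality, of the kind studied by Kontoyiannis and Madiman~(2014). Let $E_i=A_i+\dots+A_{J-1}+G_J$. For $i\le J-2$,
$$G_i+E_i=(A_i+G_i+G_{i+1})+(E_{i+1}-G_{i+1}).$$
The chain rule gives
$$I(G_i;G_i+E_i)\le I(G_i;A_i+G_i+G_{i+1})+I\big((A_i,G_i,G_{i+1});E_{i+1}-G_{i+1}\big).$$
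By independence and by the symmetry of $G_{i+1}$, the last term equals $I(G_{i+1};G_{i+1}+E_{i+1})$. Iterating, we bound $I(B;B+E_0)$ by the sum in \eqref{sum}. Adding the independent vector $A_J$ to $B+E_0$ cannot increase the information. This proves that $I(B;A+B+G)\le18D$.

\smallskip\noindent{\bf 4) Bound on the total variation.}
It is enough to compare $A_J$ with $A_J+G$. We integrate by parts in the sample points, as is usual for limit theorems in total variation (see Bally and Caramellino~(2016)). Write $A_J=\sum_{j\le n_1}\Phi(Y_j)$, $H=\sum_j\Phi'(Y_j)\Phi'(Y_j)^\top$ and $h=h_J\le n^{-8}\Lambda^{-2}$. By analyticity, $H$ is almost surely invertible, and it remains so if one point is removed. By the mean value theorem and Lemma~\ref{expsums}(ii),
\begin{equation}\label{good}
\PP\big(Q_J\preceq h^2D^2H\big)\ge1-1/n .
\end{equation}

Fix $x\in\R^D$, and set
$$\chi=\frac1{1+x^\top H^{-1}x/h},\qquad\Psi_j=\Phi'(Y_j)^\top(H+xx^\top/h)^{-1}x=\chi\,\Phi'(Y_j)^\top H^{-1}x .$$
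Then $\sum_j\Psi_j\Phi'(Y_j)=\chi x$, and $\sum_j\Psi_j^2=\chi^2x^\top H^{-1}x\le h/4$. When the other points are fixed, $\Psi_j$ depends on $y=Y_j$ as
$$\frac{\Phi'(y)^\top Mx}{1+\Phi'(y)^\top M\Phi'(y)},\qquad M=\Big(\sum_{k\ne j}\Phi'(Y_k)\Phi'(Y_k)^\top+xx^\top/h\Big)^{-1}.$$
By Lemma~\ref{expsums}(iii), this function is constant or takes each value at most $2D^2\lceil10R\Lambda\rceil$ times on $[-5R,5R]$. Its range has length at most $\sqrt h$, so its total variation there is at most $22D^2R\Lambda\sqrt h$.

Let $F$ be a smooth compactly supported function on $\R^D$ with $|F|\le1$. An integration by parts in each $Y_j$, boundary terms included, gives for every $t$
\begin{align*}
\big|\E\big[\chi\,\langle x,\nabla F(A_J+tx)\rangle\big]\big|&=\Big|\sum_j\E\Big[\Psi_j\frac{\partial}{\partial Y_j}F(A_J+tx)\Big]\Big|\\
&\le n_1\frac{\sqrt h+22D^2R\Lambda\sqrt h}{10R}\le3n^3\Lambda\sqrt h\le\frac3n .
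\end{align*}
Integrating over $t\in[0,1]$, we get $|\E F(A_J+x)-\E F(A_J)|\le3/n+2\E(1-\chi)$. On the event in \eqref{good}, we have $1-\chi\le x^\top H^{-1}x/h\le hD^2x^\top Q_J^{-1}x$. Averaging over $x\sim\mathcal N(0,\lambda Q_J)$ and using $\lambda\le n$, we conclude that
$$d_{TV}(A_J,A_J+G)\le\frac3{2n}+\frac1n+\lambda hD^3\le\frac4n.\eqno\square$$

\section{Proof of Theorem~\ref{lower}}

Since $\mathcal R(n,N)$ is nonincreasing in $N$, we may assume that $N$ exceeds a constant depending on $\mathcal G$ and on the noise. We bound the Bayes risk of a prior that depends on $n$ and $N$, but not on the frequencies. It is therefore enough to consider deterministic frequencies. Since $\psi_Z(0)=1$ and $\psi_Z(-t)=\overline{\psi_Z(t)}$, we may suppose that the estimator is a function of $S=\sum_j\Phi(Z_j)$, with $\Phi$ as in \eqref{Phi} and $\Lambda=\Lambda_n$.

\begin{lem}\label{bayes}
Let $\theta$ be uniform on $\Theta=[-1/2,1/2]^K$, and let $\Pi$ be an orthogonal projector of rank at most $K/2$. If $I(\theta;Y\mid\Pi\theta)\le9K$, then every function $\hat\theta$ of $Y$ satisfies $\E|\hat\theta-\theta|^2\ge c_1K$, where $c_1>0$ is universal.
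\end{lem}

\begin{proof}
Let $\theta'$ and $\theta''$ be the coordinates of $\theta$ in orthonormal bases of the range and of the kernel of $\Pi$. Let $k\ge K/2$ be the dimension of the kernel. We have $\Ent(\theta)=0$. Also $\Ent(\theta')\le K$, because $\Cov(\theta')=\Id/12$. Therefore
$$-10K\le\Ent(\theta''\mid\theta',Y)\le\frac k2\ln\Big(\frac{2\pi e}k\,\E|\hat\theta-\theta|^2\Big),$$
and $c_1=e^{-41}/(4\pi)$ is suitable.
\end{proof}

\noindent{\bf 1) The family of densities.}
Fix a probability density $\beta$ in the Schwartz class such that $\beta^*$ is supported in some interval $[-a_0,a_0]$ and $|\beta^*|\ge1/2$ on $[-\pi,\pi]$. One is obtained by normalizing and rescaling the square of a real band-limited Schwartz function. Put $\tilde\beta(x)=\beta(x)\cos(2a_0x)$. Its Fourier transform is supported in $\{a_0\le|t|\le3a_0\}$, and has modulus at least $1/4$ on an interval of length $2\pi$.

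For an integer $K\ge1$, a real $L>0$ and $\theta\in\Theta$, let
$$\zeta^\theta(x)=\frac LK\sum_{k=1}^K\Big\{\beta(Lx-k)+\frac{\theta_k}2\,\tilde\beta(Lx-k)\Big\}.$$
This is a probability density. It is affine in $\theta$, it satisfies $|\zeta^\theta-\zeta^0|\le\zeta^0/4$, and its Fourier transform vanishes outside $[-3a_0L,3a_0L]$. We have $\sup\zeta^\theta\le CL/K$ and $\int x^2\zeta^\theta\le C(K/L)^2$. Together with Plancherel's formula, this gives
\begin{equation}\label{zeta}
\|\zeta^\theta\|^2\le\frac{CL}K,\qquad\int x^2(\zeta^\theta)^2\le\frac{CK}L,\qquad\|\zeta^\theta-\zeta^{\theta'}\|^2\ge\frac{L\,|\theta-\theta'|^2}{64K^2}.
\end{equation}

Let $\xi$ be the convolution of $\beta$ with the Cauchy density, and let $\xi_R(x)=\xi(x/R)/R$. Then $\xi(x)\asymp(1+x^2)^{-1}$, and $\xi_R^*$ vanishes outside $[-a_0/R,a_0/R]$. We choose
$$L=(4N)^{1/(s+1)},\qquad L=\frac1{3a_0}\Big(\frac{\ln4N}{2b}\Big)^{1/r},\qquad L=\frac d{3a_0}$$
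in the Sobolev, super smooth and band-limited cases respectively, and we put $T=4N/L$. Then $T^{-2}\asymp\rho_N$, $T\ge N^a$ and $L\ge c$. Under $(\mathbf R_1)$ we also have $\Omega(3a_0L)\le CT^2$. The family is
$$g^\theta=(1-p-q)\,\bar g+p\,\zeta^\theta+q\,\xi_R,$$
where, for a small constant $c_0$,
$$\begin{array}{lllll}
K=\lceil L\rceil,&R=K/L,&p=c_0/T,&q=c_0&\text{if }n\le NT,\\[2pt]
K=4N,&R=Tn^{2\tau},&p=c_0/\sqrt T,&q=c_0/\sqrt R&\text{if }n>NT.
\end{array}$$
In the first line $1\le R\le C$.

Consider the norm $(\int x^2u^2)^{1/2}$ and, under $(\mathbf R_1)$, the norm $(\int|u^*|^2\Omega)^{1/2}$. By \eqref{zeta}, in both lines $p\zeta^\theta$ and $q\xi_R$ have norms at most $Cc_0$, with $C$ independent of $c_0$. Under $(\mathbf R_2)$, their Fourier transforms vanish outside $[-d,d]$, because $R\ge1/L$. Since $\bar g$ satisfies the constraints strictly, $g^\theta\in\mathcal G$ for all $\theta$ once $c_0$ is small enough.

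Let $\theta$ be uniform on $\Theta$. Projecting an estimator $\hat g$ onto the compact convex set $\{g^\theta:\theta\in\Theta\}$ does not increase its distance to any $g^\theta$. The projection defines an estimator $\hat\theta\in\Theta$, and by \eqref{zeta}, in both cases,
$$\|\hat g-g^\theta\|^2\ge\frac c{T^2}\cdot\frac{|\hat\theta-\theta|^2}K .$$
It remains to show that $\E|\hat\theta-\theta|^2\ge c_1K/2$.

\smallskip\noindent{\bf 2) Case $n\le NT$.}
Here even the variables $X_i$ carry little information. Since $g^0(x)\ge cc_0(1+x^2)^{-1}$, we deduce from \eqref{zeta} that
$$I(\theta;S)\le I(\theta;X_1,\dots,X_n)\le n\sup_\theta\int\frac{(g^\theta-g^0)^2}{g^0}\le\frac{Cc_0n}{T^2}\le Cc_0L .$$
This is at most $9K$ for small $c_0$, and Lemma~\ref{bayes} applies with $\Pi=0$.

\smallskip\noindent{\bf 3) Case $n>NT$.}
From now on $c_0$ is fixed. As $n>N$, we may take $n$ as large as needed.

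\smallskip\noindent{\bf a) Localization.}
Let $f^\theta$ and $\varphi^\theta$ be the convolutions of $g^\theta$ and $\zeta^\theta$ with the law of $\sigma\varepsilon_1$. Then $|\varphi^\theta-\varphi^0|\le\varphi^0/4$, and
$$\varphi^\theta-\varphi^0=\frac1{2K}\sum_{k=1}^K\theta_k\,u(\cdot-k/L),\qquad\text{where }u^*(t)=\tilde\beta^*(t/L)f_\varepsilon^*(\sigma t).$$
The function $u^*$ is supported in $\{a_0L\le|t|\le3a_0L\}$. By $(\mathbf A_5)$ and $L\ge c$, each of its derivatives is bounded uniformly in $L$. Hence $|u(z)|\le C_jL|z|^{-j}$ for every $j$. We have $k/L\le T\le R/2$, $L\le4n$ and $R\ge n^{2\tau}$. Taking $j$ large, we obtain
\begin{equation}\label{leak}
\sup_\theta\int_{|z|>R}|\varphi^\theta-\varphi^0|\le n^{-2}.
\end{equation}

Let $\varpi=\int_{-R}^R\varphi^0$, which is at least $1/2$ for large $n$. Define
$$\nu_0=\frac{\varphi^0}\varpi\ind_{[-R,R]},\qquad c^\theta=\frac1\varpi\int_{-R}^R(\varphi^\theta-\varphi^0),\qquad\nu^\theta=\nu_0+\frac2\varpi\big(\varphi^\theta-\varphi^0-c^\theta\varphi^0\big)\ind_{[-R,R]}.$$
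Since $|c^\theta|\le1/4$, the function $\nu^\theta$ is a probability density with $\nu^\theta\le2\nu_0$. It is affine in $\theta$. Put $\tilde f^\theta=f^0+p\varpi(\nu^\theta-\nu_0)/2$. By \eqref{leak} we have $\varpi|c^\theta|\le n^{-2}$, and so $\int|\tilde f^\theta-f^\theta|\le2n^{-2}$. Replacing $f^\theta$ by the density $\tilde f^\theta$ thus changes the law of the sample by at most $1/n$ in total variation.

\smallskip\noindent{\bf b) Splitting of the sample.}
Let $J$ and $n_1$ be as in Proposition~\ref{info}, so that $J\le Cn^\tau$ and $n_1\le512NJ^4$. From $T\ge N^a$ we get $NT\le T^{2/a}$. Hence $N\sqrt T\le(NT)^{1-a/4}\le n^{1-a/4}$, and
\begin{equation}\label{enough}
\frac{nq}N=\frac{c_0n^{1-\tau}}{N\sqrt T}\ge c_0n^{a/4-\tau}=c_0n^{21\tau/4}.
\end{equation}
It follows that $nq/(Jn_1)\ge cn^{\tau/4}$. In particular $n_1\le n$, and the proposition provides $\nu_1,\dots,\nu_J$ and $G$.

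The convolution of $\xi_R$ with the law of $\sigma\varepsilon_1$ is at least $c_2/R$ on $[-5R,5R]$, for some constant $c_2>0$. We can therefore write
$$\tilde f^\theta=\frac{p\varpi}2\,\nu^\theta+\frac{p\varpi}2\,\nu_0+\frac{c_2q}J\sum_{i=1}^J\nu_i+f_{\rm rest},$$
where $f_{\rm rest}\ge0$ does not depend on $\theta$. We generate each observation by first drawing a label that indicates its component in this mixture. The labels are independent of $\theta$.

Let $n_*$ and $n_0$ be the numbers of observations from $\nu^\theta$ and from $\nu_0$. They have the same mean, which is at least $c_0\sqrt n/4$. By \eqref{enough}, the number of observations from each $\nu_i$, $i\ge1$, has mean at least $2n_1$. Call the labels \emph{good} if $n_0\ge1$, $n_*\le4n_0$, and each $\nu_i$ with $i\ge1$ receives at least $n_1$ observations. By Chebyshev's inequality, the labels fail to be good with probability at most $Cn^{-1/2}+2J/n_1$. This is less than $1/4$ for large $n$.

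\smallskip\noindent{\bf c) Conclusion.}
Fix good labels. Then $S=A+B+A'$, where $B$ comes from the $n_*$ points with law $\nu^\theta$, the vector $A$ is as in Proposition~\ref{info}, and $A'$ collects the remaining points. The vectors $A$, $A'$ and $(\theta,B)$ are independent.

The map $\theta\mapsto\int\Phi\,\nu^\theta$ is affine with values in $\R^D$. So it is a function of $\Pi\theta$, for an orthogonal projector $\Pi$ of rank at most $D\le K/2$. Given $\Pi\theta$, the conditional mean $\E(B\mid\theta)$ is thus constant. Since $\nu^\theta\le2\nu_0$,
$$\Cov(B\mid\Pi\theta)=n_*\,\E\big[\Cov_{\nu^\theta}(\Phi)\mid\Pi\theta\big]\preceq2n_*\Cov_{\nu_0}(\Phi)\preceq8n_0\Cov_{\nu_0}(\Phi).$$
Proposition~\ref{info}, applied conditionally on $\Pi\theta$, gives
$$I(\theta;S+G\mid\Pi\theta)\le I(B;A+B+G\mid\Pi\theta)\le18D\le9K .$$
By Lemma~\ref{bayes}, $\E|\hat\theta(S+G)-\theta|^2\ge c_1K$. The loss $|\hat\theta-\theta|^2/K$ lies in $[0,1]$. So removing $G$ changes its expectation by at most $4/n$, and returning from $\tilde f^\theta$ to $f^\theta$ changes it by at most $1/n$. Averaging over the labels, we find in the original model, for large $n$,
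$$\frac1K\,\E|\hat\theta(S)-\theta|^2\ge\frac34c_1-\frac5n\ge\frac{c_1}2.\eqno\square$$

\section{Proofs of Theorems~\ref{upper} and~\ref{oracle}}

Let $\Delta_k=t_{k+1}-t_k$ and $\xi_m=\hat g_m-\E\hat g_m$. Under $(\mathbf A_4)$, $g^*$ is locally absolutely continuous and $\int_0^\infty|(g^*)'|^2\le\pi M_2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{interp}
\|\E\hat g_m-g_{t_m}\|^2=\frac1\pi\sum_{k<m}\int_{t_k}^{t_{k+1}}|g^*(t)-g^*(t_k)|^2dt\le M_2\max_{k<m}\Delta_k^2 .
\end{equation}
Since $w$ is nondecreasing, $\E\|\xi_m\|^2\le(\pi n)^{-1}\sum_{k<m}\Delta_kw(t_k)\le\Gamma(t_m)/n$. Therefore
\begin{equation}\label{risk}
\E\|\hat g_m-g\|^2\le\|g-g_{t_m}\|^2+\frac{\Gamma(t_m)}n+M_2\max_{k<m}\Delta_k^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{upper}}
Let $\ell_N$ be $N^{1/(s+1)}$, $(b^{-1}\ln2N)^{1/r}$ or $d$, according to the case. Then $\mathrm b(\ell_N)+\ell_N^2/N^2\le C\rho_N$. Given $0<\ell\le n$, take $t_k=k\min(\ell,\ell_N)/N$ and $m=N$. By \eqref{risk}, the maximal risk of $\hat g_N$ on $\mathcal G$ is at most $\mathrm b(\ell)+\Gamma(\ell)/n+C\rho_N$. It remains to take the infimum over $\ell$.\hfill$\square$

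\subsection{Proof of Theorem~\ref{oracle}}
Part 1) follows the model selection scheme of Comte et al.~(2006a,b). In its proof, the constants depend only on the noise.

\smallskip\noindent{\bf 1) Study of the nodes.}
We have $\Gamma(\ell)\ge c(1+\ell)^{2+2\gamma_0}$. Thus $\Gamma(t_{N-1})\ge cN^4\ge cn^2$, and $m_n$ exists for large $n$. The frequencies used are the $t_k$ with $k<m_n$, and they satisfy $t_k\le\Gamma(t_k)<n$. For these $k$, definition \eqref{nodes} gives
$$1+t_{k+1}\le2^{1/\gamma_0}(1+t_k),\qquad\Delta_k\le C(1+t_k)^{1+\gamma_0}/N .$$
It follows that, for $k<m_n$,
\begin{equation}\label{mesh}
(M_2+1)\Delta_k^2\le C\,\frac{\Gamma(t_k)}n\le C,\qquad\Gamma(t_{k+1})\le C\,\Gamma(t_k).
\end{equation}
To check the last inequality when $\delta>0$, note that $t_k\le C(\ln n)^{1/\delta}$ and $\Delta_k\le C(1+t_k)^2/\sqrt n$, so that $t_{k+1}^\delta-t_k^\delta$ is bounded. In particular $\Gamma(t_{m_n})\le Cn$ and $\pen(t_{k+1})\le C\pen(t_k)$.

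\smallskip\noindent{\bf 2) Study of one model.}
We use the following consequence of Talagrand's inequality, in the form given by Bousquet~(2002). Let $\bar\xi$ be the mean of $n$ i.i.d.\ centered elements of a separable Hilbert space. Suppose that they have norm at most $M$, and variance at most $v$ in every unit direction. Then, for all $x>0$,
$$\PP\Big(\|\bar\xi\|>2\E\|\bar\xi\|+\sqrt{2vx/n}+4Mx/(3n)\Big)\le e^{-x}.$$

Fix $m\le m_n$, and write $\ell=t_m$ and $\Gamma=\Gamma(\ell)$. We have $\hat g_m=n^{-1}\sum_ju_{Z_j}$, where $\|u_z\|^2\le\Gamma$ for all $z$. So the inequality applies to $\xi_m$, with $M=2\sqrt\Gamma$ and with $v\le\Gamma$ the operator norm of $\E(u_{Z_1}\otimes u_{Z_1})$. Bounding this norm by the Hilbert--Schmidt norm, we also get
$$v^2\le\E\langle u_{Z_1},u_{Z_2}\rangle^2\le\sum_{k,l<m}\Delta_k\Delta_lw(t_k)w(t_l)\,|f_\varepsilon^*(\sigma(t_k-t_l))|^2\le Cw(\ell)\,\Gamma .$$
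The last step uses $(\mathbf A_3)$ and $\Delta_l\le C$. Thus $v\le C\Gamma\min\{1,(1+\ell)^{(\delta-1)/2}\}$. Now $\ln\Gamma$ is at most $C(1+\ell)^\delta$ if $\delta>0$, and at most $C\ln(2+\ell)$ if $\delta=0$. In all cases $v\ln\Gamma\le C(1+\ell)^\omega\Gamma$.

Take $x=2\ln\Gamma+y$ with $y>0$, and recall that $\Gamma\le Cn$. Outside an event of probability at most $\Gamma^{-2}e^{-y}$,
$$n\|\xi_m\|^2\le C'(1+\ell)^\omega\Gamma+C\Gamma(y+y^2).$$
Integrating in $y$ gives
\begin{equation}\label{one}
\E\Big(\|\xi_m\|^2-C'(1+t_m)^\omega\frac{\Gamma(t_m)}n\Big)_+\le\frac C{n\,\Gamma(t_m)} .
\end{equation}

\smallskip\noindent{\bf 3) Study of the whole collection.}
Group the indices $m$ according to the integer $j\ge0$ such that $2^j\le\Gamma(t_m)<2^{j+1}$. The function $\Gamma(\ell)/(1+\ell)$ is nondecreasing, so the penalty varies by a factor at most $2^{1+\omega}$ within a group. Moreover $\|\xi_m\|$ is nondecreasing in $m$. It is therefore enough to apply \eqref{one} to the last index of each group, and the resulting bounds are summable in $j$. Put $e_m=\hat g_m-g_{t_m}$. By \eqref{interp} and \eqref{mesh}, $\|e_m\|^2\le2\|\xi_m\|^2+C\Gamma(t_m)/n$. Hence, for $\kappa\ge1$ large enough,
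$$\E W\le\frac Cn,\qquad\text{where }W=\max_{m\le m_n}\big(4\|e_m\|^2-\pen(t_m)\big)_+ .$$

For $m\le m'$ we have $-\|\hat g_m\|^2=\|\hat g_m-g\|^2-\|g\|^2-2\langle e_{m'},\hat g_m\rangle$. With $m'=\max(m,\hat m)$, the definition of $\hat m$ then yields
$$\|\tilde g-g\|^2\le\|\hat g_m-g\|^2+2\langle e_{m'},\tilde g-\hat g_m\rangle+\pen(t_m)-\pen(t_{\hat m}).$$
The inner product term is at most $4\|e_{m'}\|^2+\frac12\|\tilde g-g\|^2+\frac12\|\hat g_m-g\|^2$. Also $4\|e_{m'}\|^2\le W+\pen(t_m)+\pen(t_{\hat m})$. Consequently
$$\|\tilde g-g\|^2\le3\|\hat g_m-g\|^2+4\pen(t_m)+2W .$$
By \eqref{risk}, \eqref{mesh} and $\pen\ge1/n$, the expectation is at most $C[\|g-g_{t_m}\|^2+\pen(t_m)]$. Given $\ell$ with $\Gamma(\ell)\le n$, choose the first $m$ with $t_m\ge\ell$. Then $m\le m_n$ and $\pen(t_m)\le C\pen(\ell)$, which proves \eqref{oracleineq}.

\smallskip\noindent{\bf 4) Necessity of the order $\sqrt n$.}
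Let $\beta$ be as in Appendix~B. For $L$ large, the density $L\beta(L\,\cdot)$ satisfies $(\mathbf A_4)$ strictly. So the band-limited class $\mathcal G$ with $d=a_0L$ is not degenerate. On this class, \eqref{oracleineq} with $\ell=d$ bounds the risk by $C/n$ for large $n$. Theorem~\ref{lower} then gives $cN_n^{-2}\le C/n$, which proves part 2).\hfill$\square$

\begin{thebibliography}{99}

\bibitem{BC} Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. {\it Bernoulli} 22, 2442--2485.

\bibitem{BE} Borwein, P. and Erd\'elyi, T. (2006). Nikolskii-type inequalities for shift invariant function spaces. {\it Proc. Amer. Math. Soc.} 134, 3243--3246.

\bibitem{Bo} Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. {\it C. R. Math. Acad. Sci. Paris} 334, 495--500.

\bibitem{Bu} Butucea, C. (2004). Deconvolution of supersmooth densities with smooth noise. {\it Canad. J. Statist.} 32, 181--192.

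\bibitem{BT} Butucea, C. and Tsybakov, A.~B. (2004). Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.

\bibitem{Co} Cohen, M.~B., Lee, Y.~T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. {\it Proc. Innovations in Theoretical Computer Science}, 181--190.

\bibitem{CRTa} Comte, F., Rozenholc, Y. and Taupin, M.-L. (2006a). Penalized contrast estimator for adaptive density deconvolution. {\it Canad. J. Statist.} 34, 431--452.

\bibitem{CRTb} Comte, F., Rozenholc, Y. and Taupin, M.-L. (2006b). Finite sample penalization in adaptive density deconvolution. arXiv:math/0601098.

\bibitem{DKP} Diederichs, B., Kolountzakis, M.~N. and Papageorgiou, E. (2021). How many Fourier coefficients are needed? arXiv:2107.10348.

\bibitem{EMZ} Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. {\it Ann. Probab.} 48, 2494--2524.

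\bibitem{EMM} Erd\'elyi, T., Musco, C. and Musco, C. (2020). Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340.

\bibitem{Fa} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\it Ann. Statist.} 19, 1257--1272.

\bibitem{FM} Feuerverger, A. and McDunnough, P. (1981). On the efficiency of empirical characteristic function procedures. {\it J. Roy. Statist. Soc. Ser. B} 43, 20--27.

\bibitem{GBKT} Gribonval, R., Blanchard, G., Keriven, N. and Traonmilin, Y. (2021). Compressive statistical learning with random feature moments. {\it Math. Stat. Learn.} 3, 113--164.

\bibitem{KM} Kontoyiannis, I. and Madiman, M. (2014). Sumset and inverse sumset inequalities for differential entropy and mutual information. {\it IEEE Trans. Inform. Theory} 60, 4503--4514.

\bibitem{La} Lacour, C. (2006). Rates of convergence for nonparametric deconvolution. arXiv:math/0611692.

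\bibitem{PV} Pensky, M. and Vidakovic, B. (1999). Adaptive wavelet estimator for nonparametric density deconvolution. {\it Ann. Statist.} 27, 2033--2053.

\bibitem{Pi} Pinkus, A. (1985). {\it $n$-Widths in Approximation Theory}. Springer, Berlin.

\bibitem{Po} P\'olya, G. (1922). On the mean-value theorem corresponding to a given linear homogeneous differential equation. {\it Trans. Amer. Math. Soc.} 24, 312--324.

\bibitem{TLR} Turner, P., Liu, J. and Rigollet, P. (2021). A statistical perspective on coreset density estimation. {\it Proc. AISTATS}, PMLR 130.

\end{thebibliography}

\end{document}
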